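\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Q}{\mathbf Q}
\newcommand{\q}{\mathbf q}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\Fs}{F_\sigma}
\newcommand{\sF}{\mathsf f}
\newcommand{\sZ}{\mathsf z}
\newcommand{\sO}{\mathsf o}
\newcommand{\sS}{\mathsf s}
\newcommand{\sA}{\mathsf a}
\newcommand{\sC}{\mathsf c}
\newcommand{\sR}{\mathsf r}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\title{Ordering-Based Load Balancing in Heterogeneous Systems:\\ Possible Stability Regions and the Undecidability of Optimality}
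\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dispatcher sends jobs to $n$ heterogeneous parallel queues in discrete time, using only the ordering of the queue lengths. Luo and Zubeldia showed that the stability of such a policy can be non-monotone in the load. We determine exactly which dependence on the load is possible. Let the total capacity be one job per slot, and let arrivals and services be bounded and i.i.d., with an arrival law that is continuous in the load. Then two disjoint subsets of $(0,1)$ are the positive recurrent loads and the transient loads of some such system if and only if both are countable unions of closed sets and the first contains an interval $(0,\delta]$. One large, fixed number of servers suffices, with service rates that we choose as a function of $\delta$, and the same policy works for all bounded laws with the given means. For instance, one policy with rational dispatching probabilities is, above load $1/2$, positive recurrent at rational loads, transient at the other algebraic loads, and null recurrent at transcendental loads. For one fixed system with Bernoulli arrivals and services, we show that throughput optimality of a rational policy is $\Pi^1_1$-complete, so it has no complete system of checkable certificates. In the same system, heavy-traffic delay optimality is undecidable even among throughput-optimal policies, and the mean queue length of a throughput-optimal policy can grow faster than any prescribed function of the inverse capacity slack.
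\end{abstract}

\noindent\textbf{Keywords:} Load balancing; stability region; throughput optimality; heavy traffic; undecidability.

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
We study a slotted system in which one dispatcher feeds $n$ parallel single-server queues with different service rates. Many standard policies for this system use the queue lengths only through their ordering, possibly after rescaling. Examples are Join the Shortest Queue (JSQ), Join the Shortest Expected Delay, and Power-of-$d$ Choices. Luo and Zubeldia \cite{LZ} collected such policies into a class $\Pi$. In its simplest form, a policy in $\Pi$ is a finite table that lists one vector of dispatching probabilities for each ordering.

The first question about a policy is at which loads it is stable. For the standard policies the answer is a threshold. For a general policy in $\Pi$, \cite{LZ} gives an explicit threshold $h^*$ below which the system is stable, together with a four-server example in which unstable and stable intervals alternate above $h^*$. It then classifies the policies whose loads above $h^*$ split into finitely many windows, each covered by one of two certificates. This leaves open what a stability region can look like in general, and whether throughput optimality can be read off from the table.

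The second question is whether a throughput-optimal policy is delay optimal in heavy traffic. A strict majorization condition is sufficient \cite{LZ}. How to answer this question for a general policy is the other problem raised in the introduction of \cite{LZ}.

\subsection{Our Contribution}
We determine which stability regions occur in $\Pi$, and we prove that neither form of optimality can be decided. All results concern bounded i.i.d.\ arrivals and services with total capacity one (Assumption~\ref{ass:laws}). The systems that we construct have a fixed but large number of servers and specially chosen service rates. We make no claim about small systems or about a prescribed vector of service rates.

\begin{enumerate}
\item \textbf{All possible stability regions.} If the arrival law is continuous in the load, then the positive recurrent loads and the transient loads form two disjoint $\Fs$ sets, and all small loads are positive recurrent (Theorem~\ref{thm:necessary}). Our main result is that there is no other restriction (Theorem~\ref{thm:realization} and Corollary~\ref{cor:classification}). The realizing policy samples the unscaled queue lengths in every slot, gives every server a positive probability under every ordering, and does not depend on the arrival or service laws.

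\item \textbf{The complexity of throughput optimality.} For one fixed Bernoulli system and rational policies, stability at a given load is $\Sigma^0_2$-complete and throughput optimality is $\Pi^1_1$-complete (Theorem~\ref{thm:complexity}). Thus throughput optimality is strictly harder than every finite iterate of the halting problem. Every sufficient condition based on checkable certificates misses some throughput-optimal policy (Corollary~\ref{cor:certificates}).

\item \textbf{Heavy traffic.} For the same service rates, a throughput-optimal policy can have a mean queue length that grows arbitrarily fast as the load approaches one (Theorem~\ref{thm:delay}). No algorithm recognizes the heavy-traffic delay optimal policies among the rational throughput-optimal ones (Theorem~\ref{thm:ht}).

\item \textbf{Methodology.} We make the queues compute ever finer properties of their own arrival rate. The computation is erased and restarted at every scale, so that errors are not inherited. At queue size $L$, it restarts from a random fluctuation of size about $\sqrt L$ and expands geometrically. It therefore performs on the order of $\log L$ steps. This lets a policy that sees only orderings act differently at different scales.
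\end{enumerate}

\subsection{Basic Notation}
We write $\mathbb N=\{0,1,2,\dots\}$ and $[n]=\{1,\dots,n\}$, and $\mathbb Z_3$ for the integers modulo $3$. For a real number or a vector, $y^+$ is the componentwise positive part. We put $\clip(y):=y^+-(y-1)^+\in[0,1]$. For a matrix, $\|\cdot\|_\infty$ is the maximum absolute row sum. Logarithms are natural.

A set of reals is $\Fs$ if it is a union of countably many compact sets $F_1,F_2,\dots$. It is \emph{effectively} $\Fs$ if, in addition, an algorithm lists, given $m$, open intervals with rational endpoints whose union is $\mathbb R\setminus F_m$. A property of a finite input is $\Sigma^0_2$ if it has the form $\exists m\,\forall N$ followed by a decidable relation. It is $\Pi^1_1$ (respectively, $\Sigma^1_1$) if it consists of one universal (respectively, existential) quantifier over integer sequences, followed by an arithmetical condition. Completeness refers to computable many-one reductions; see \cite{Rogers}.

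\section{Literature Review}

\subsection{Stability of Load Balancing Policies}
Sufficient conditions for throughput optimality usually compare a policy with weighted random routing. This is the case in \cite{MP} for identical servers and in \cite{Zhou17,LZ} for heterogeneous ones. Exact conditions are known for Power-of-$d$ Choices \cite{HM} and, more generally, for policies with persistent bottleneck dominance \cite{LZ}. In these cases the stability region is an interval.

Irregular behavior is known in other queueing models. Stability conditions of multiclass networks can be non-monotone \cite{Dumas,DHV}, and a stable network can have an unstable fluid model \cite{Bramson}. The stability of a network with JSQ routing can depend on more than the means \cite{DHK}. A polling system with regenerating parameters can have a thick region of null recurrence \cite{MMPP}. The closest result to ours is the non-monotone example of \cite{LZ}, which has finitely many transitions. We know of no earlier description of all the sets of loads that can be stability regions in a class of queueing systems.

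\subsection{Undecidability and Prescribed Phase Diagrams}
Gamarnik \cite{Gamarnik} proved that stability is undecidable for constrained homogeneous random walks and for queues under generalized priority policies. Gamarnik and Katz \cite{GK} proved it for multiclass priority networks with deterministic interarrival and service times. Baeumer and Kresin \cite{BK} recently proved that the existence of a stationary law is undecidable for signed ReLU Hawkes processes, with the dimension as part of the input. For probabilistic programs, finiteness of the expected running time is $\Sigma^0_2$-complete \cite{KK}, and it becomes $\Pi^1_1$-complete when nondeterministic choices are allowed \cite{MS}. Outside queueing, uncomputable phase diagrams appear in \cite{BCW}, and prescribed sequences of phase transitions appear in \cite{KQW}.

The queueing results above concern one choice of the parameters. Throughput optimality concerns all loads at once, and this is the source of its higher complexity.

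\subsection{Heavy-traffic Delay Optimality}
The drift method of \cite{ES} derives delay optimality from state-space collapse. It gives sufficient conditions for broad families of policies \cite{Zhou17,HM,LZ}. Necessary conditions and sufficient conditions for pull-based policies are obtained in \cite{Zhou18}. We show that no decidable condition is both necessary and sufficient on $\Pi$.

\subsection{Methodology}
Several of our ingredients are borrowed. Machines can be simulated by piecewise linear maps \cite{KCG,SS95} and by flows with piecewise constant velocity \cite{AMP}. We use the base-four tape encoding of Siegelmann and Sontag, and their idea of storing infinite advice in one real weight \cite{SS94,SS95}. Geometric growth of the scale is used in \cite{BK} to protect a simulation against noise, and it plays the same role here. Our clocks are a cyclic version of the catch-up mechanism in the example of \cite{LZ}. The recurrence proofs combine fluid limits \cite{RS,Dai} with drift over state-dependent time intervals \cite{MT}.

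The new elements are the measurement of the load by a queue that tracks another queue, the measurement of the scale by a random fluctuation, and a guard queue that shuts the computation down from every initial state. The guard leaves all service capacity usable, which is why the results reach heavy traffic.

\section{Queueing Model and Dispatching Policies}
This section recalls the model and the policy class of \cite{LZ}, and defines the phase diagram of a policy.

\subsection{Discrete-time Queueing Model}
There are $n\ge2$ servers, and $\Q(t)\in\mathbb N^n$ is the vector of queue lengths at the start of slot $t$. A batch of $A(t)$ jobs arrives and is sent to one server, indicated by the unit vector $\mathbf Z(t)$. Server $i$ can then complete up to $S_i(t)$ jobs. Thus
\[
\Q(t+1)=\big(\Q(t)+A(t)\mathbf Z(t)-\mathbf S(t)\big)^+=\Q(t)+A(t)\mathbf Z(t)-\mathbf S(t)+\mathbf U(t),
\]
where $\mathbf U(t)\ge0$ is the unused service.

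\begin{assumption}[Arrivals and Services]\label{ass:laws}
The sequences $\{A(t)\}$ and $\{S_i(t)\}$, $i\in[n]$, are i.i.d.\ and mutually independent. They take values in $\mathbb N$ and are bounded by $A_{\max}$ and $S_{\max}$, respectively. The service rates $\mu_i:=\E S_i(t)$ are positive and sum to one, and the load $\rho:=\E A(t)$ lies in $(0,1)$.
\end{assumption}

The load $\rho$ is called $n\lambda$ in \cite{LZ}. We write $\epsilon:=1-\rho$ for the capacity slack. Assumption~\ref{ass:laws} gives
\begin{equation}\label{eq:atoms}
\Pp(A(t)=0)\ge\epsilon,\qquad \Pp(S_i(t)=0)\ge1-\mu_i,\qquad \Pp(S_i(t)\ge1)\ge\mu_i/S_{\max}.
\end{equation}

\subsection{Ordering-Based Policies}
A policy in $\Pi$ has a cycle length $T$ and positive scaling factors $\gamma_i$. At each time $rT$ it sorts the numbers $Q_i(rT)/\gamma_i$ in decreasing order. Ties are broken by a rule that may use the current queue lengths and independent randomness. The next $T$ destinations are then drawn from a distribution that depends only on the resulting ordering $\eta$. The policy does not depend on $\rho$.

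Let $\Pi_1\subset\Pi$ be the subclass with $T=1$ and equal scaling factors. A policy in $\Pi_1$ is given by the probabilities $p_i(\eta)$ of choosing server $i$ under ordering $\eta$. We say that $i$ \emph{precedes} $j$ if it comes earlier in $\eta$. This implies $Q_i\ge Q_j$, and it is implied by $Q_i>Q_j$.

\subsection{Phase Diagrams}
The process $\{\Q(rT)\}_{r\ge0}$ is a Markov chain. By \eqref{eq:atoms}, the empty state is accessible from every state, so its class is the only closed communicating class. We call the system positive recurrent (or \emph{stable}), null recurrent, or transient according to the type of the empty state. We write $\tau$ for the first return time to that state. In the stable case, $\Q$ denotes a vector with the stationary law.

\begin{definition}[Phase Diagram]
Fix the service laws, a policy, and arrival laws $\nu_\rho$ on $\{0,\dots,A_{\max}\}$ that have mean $\rho$ and depend continuously on $\rho\in(0,1)$. The \emph{phase diagram} is the pair $(\cP,\cT)$ of the positive recurrent loads and the transient loads. The set $\cP$ is the \emph{stability region}. The policy is \emph{throughput optimal} if $\cP=(0,1)$.
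\end{definition}

\section{Stability Regions and Throughput Optimality}
We first give an elementary restriction on phase diagrams (Section~\ref{sec:necessary}). We then show that it is the only one (Section~\ref{sec:realization}), and draw the consequences for throughput optimality (Section~\ref{sec:throughput}).

\subsection{A Necessary Condition}\label{sec:necessary}
\begin{theorem}[A Necessary Condition on Phase Diagrams]\label{thm:necessary}
For every policy in $\Pi$, the sets $\cP$ and $\cT$ are disjoint $\Fs$ sets, and $\cP$ contains $(0,\min_i\mu_i)$.
\end{theorem}
The proof is given in Appendix~\ref{app:necessary}.

\subsection{Realization of Phase Diagrams}\label{sec:realization}
The next theorem is our main result.

\begin{theorem}[Realization of Phase Diagrams]\label{thm:realization}
There is an integer $n$ with the following property. For every rational $\delta\in(0,1)$, there are rational service rates $\mu_1,\dots,\mu_n$ and policies $\pi_\theta\in\Pi_1$, $\theta\in[0,1]$, whose dispatching probabilities are positive and are affine in $\theta$ with rational coefficients, such that the following statements hold.
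\begin{enumerate}
\item[(a)] Let $\cP,\cT\subset(0,1)$ be disjoint $\Fs$ sets with $(0,\delta]\subset\cP$. Then there is a $\theta$ such that, for every tie-breaking rule and all laws that satisfy Assumption~\ref{ass:laws} with these service rates, the system under $\pi_\theta$ is positive recurrent if $\rho\in\cP$, transient if $\rho\in\cT$, and null recurrent otherwise.
\item[(b)] If $\cP$ and $\cT$ are effectively $\Fs$, then $\theta$ can be taken rational, and it can be computed from the algorithms that describe them.
\end{enumerate}
\end{theorem}
The policies are constructed in Section~\ref{sec:construction}, and the proof is completed in Appendix~\ref{app:realization}. Theorems~\ref{thm:necessary} and~\ref{thm:realization} together give the following classification.

\begin{corollary}[Classification of Phase Diagrams]\label{cor:classification}
A pair $(\cP,\cT)$ of subsets of $(0,1)$ is the phase diagram of some system under some policy in $\Pi$ if and only if $\cP$ and $\cT$ are disjoint $\Fs$ sets and $\cP\supset(0,\delta]$ for some $\delta>0$.
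\end{corollary}

\begin{example}[Three Phase Diagrams]
Take $\delta=1/2$. Each of the following behaviors on $(1/2,1)$ occurs for a policy with rational dispatching probabilities.
\begin{enumerate}
\item The system is transient at load $3/4$ and positive recurrent at every other load.
\item The system is null recurrent at every load.
\item The system is positive recurrent at rational loads, transient at irrational algebraic loads, and null recurrent at transcendental loads.
\end{enumerate}
In the third case, every interval above $1/2$ contains loads of all three types. Hence a partition into load windows of constant type need not exist. \hfill$\square$
\end{example}

\subsection{Throughput Optimality}\label{sec:throughput}
In this subsection we fix the system of Theorem~\ref{thm:realization} with $\delta=1/2$, Bernoulli arrivals and services, and ties broken by server index. The only input is a rational number $\theta\in[0,1]$.

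\begin{theorem}[Complexity of Stability and Throughput Optimality]\label{thm:complexity}
For this system:
\begin{enumerate}
\item[(a)] the set of rational $\theta$ for which $\pi_\theta$ is stable at load $3/4$ is $\Sigma^0_2$-complete;
\item[(b)] the set of rational $\theta$ for which $\pi_\theta$ is throughput optimal is $\Pi^1_1$-complete.
\end{enumerate}
\end{theorem}
The proof is given in Appendix~\ref{app:complexity}.

An undecidable property may still have a certificate whenever it holds, as halting does. Part (b) excludes this for throughput optimality, even if a certificate may be an infinite object such as a list of Lyapunov functions.

\begin{corollary}[No Complete System of Certificates]\label{cor:certificates}
Let $\mathrm{Check}(\theta,c)$ be an arithmetical condition on a rational $\theta\in[0,1]$ and a finite or infinite integer sequence $c$. Suppose that it holds only when $\pi_\theta$ is throughput optimal. Then there is a rational $\theta$ for which $\pi_\theta$ is throughput optimal and no $c$ satisfies $\mathrm{Check}(\theta,c)$.
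\end{corollary}
Indeed, the certified values of $\theta$ form a $\Sigma^1_1$ set, and a $\Pi^1_1$-complete set is not $\Sigma^1_1$.

\section{Heavy-Traffic Delay}
We now fix any rational $\delta\in(0,1)$, the corresponding system of Theorem~\ref{thm:realization}, and the bounds $A_{\max}$ and $S_{\max}$. Within these bounds, the laws may depend on $\epsilon$ in any way. As in \cite{ES,LZ}, a throughput-optimal policy is \emph{heavy-traffic delay optimal} if it matches the single pooled server, that is, if
\begin{equation}\label{eq:ht}
\lim_{\epsilon\downarrow0}\Big(\epsilon\,\E\|\Q\|_1-\tfrac12\Big[\mathrm{Var}(A(0))+\sum_{i=1}^n\mathrm{Var}(S_i(0))\Big]\Big)=0.
\end{equation}

\subsection{Delay of Throughput-Optimal Policies}
Under JSQ, and also under weighted random routing, the mean queue length is of order $1/\epsilon$. Throughput optimality alone implies no bound of any order.

\begin{theorem}[Arbitrarily Large Delay]\label{thm:delay}
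For every nondecreasing $\Phi:[1,\infty)\to[0,\infty)$, there is a $\theta$ such that $\pi_\theta$ is throughput optimal and $\Phi(1/\epsilon)\le\E\|\Q\|_1<\infty$ for all sufficiently small $\epsilon$.
\end{theorem}
The proof is given in Appendix~\ref{app:delay}.

\subsection{Asymptotic Delay Optimality}
The next result shows that delay optimality remains undecidable when stability at every load is guaranteed.

\begin{theorem}[Undecidability of Delay Optimality]\label{thm:ht}
From any Turing machine one can compute a rational $\theta$ such that $\pi_\theta$ is throughput optimal and the following holds. If the machine halts, then $\pi_\theta$ is heavy-traffic delay optimal. If it does not halt, then $\E\|\Q\|_1\ge\epsilon^{-2}$ for all sufficiently small $\epsilon$.
\end{theorem}
The proof is given in Appendix~\ref{app:ht}.

\section{Design of the Policy Family}\label{sec:construction}
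We first describe a deterministic recursion (Section~\ref{sec:recursion}). We then define policies under which the queues execute it (Section~\ref{sec:policy}), and state how its output determines stability (Section~\ref{sec:behavior}).

\subsection{A Programmable Recursion}\label{sec:recursion}
A \emph{test} is a function $g:[0,1]\to[0,1]$ that, for some $j$, takes values in $\{0,1\}$ at the multiples of $2^{-j}$ and is affine between consecutive multiples. A test has a finite description.

\begin{lemma}\label{lem:recursion}
There are an integer $d$, a rational $d\times d$ matrix $W$ whose first column is zero, rational vectors $b^0,b^1,b^2\in\mathbb R^d$, and a constant $B$ with the following property. For every sequence of tests $(g_k)_{k\ge1}$, there are $\theta\in[0,1]$ and positive integers $r_1<r_2<\cdots$, with $r_{k+1}\ge2^{r_k^2}$ for all large $k$, such that for every $x\in[0,1]$ the sequence
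\begin{equation}\label{eq:recursion}
y_0=0,\qquad y_{r+1}=Wy_r^++b^0+\theta b^1+xb^2
\end{equation}
satisfies $\|y_r\|_\infty\le B$ for all $r$, and its first coordinate satisfies
\[
y_{r,1}=g_k(x)-\tfrac12\qquad\text{for } r_k\le r<r_{k+1}.
\]
If $(g_k)$ is computable, then $\theta$ can be taken rational and computed from a program for $(g_k)$.
\end{lemma}
The proof is given in Appendix~\ref{app:recursion}. We say that such a $\theta$ \emph{encodes} $(g_k)$.

\subsection{Servers and Dispatching Probabilities}\label{sec:policy}
There are $n:=3d+10$ servers:
\begin{itemize}
\item a \emph{fast} server $\sF$ and a \emph{guard} $\sZ$;
\item a \emph{reference} $\sO$ and an \emph{outer clock} $\sA_j$, $j\in\mathbb Z_3$;
\item the \emph{processor}, which consists of an \emph{inner clock} $\sC_j$, $j\in\mathbb Z_3$, a \emph{sensor} $\sS$, and three \emph{banks} of registers $(\sR_{j,i})_{i\in[d]}$, $j\in\mathbb Z_3$.
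\end{itemize}
All servers except $\sF$ are called \emph{slow}. The slow servers other than $\sZ$ form the \emph{block}.

Put $\Lambda:=\max\{2,\|W\|_\infty\}$, and fix integers
\[
G\ge\max\{2\Lambda^{10},\,4(B+1)\},\qquad K\ge G\Lambda+\|b^0\|_\infty+\|b^1\|_\infty+4\|b^2\|_\infty .
\]
Define
\[
K^*:=10KG^3,\qquad \kappa:=\frac1{2(3Kn+K^*)},\qquad \rho_0:=\frac{\delta}{2K^*},\qquad \mu_0:=\frac{\rho_0\kappa}2,\qquad p_0:=\frac{\mu_0}4 .
\]
The sensor has service rate $\mu_0/2$, and every other block server has rate $\mu_0$. The guard has rate $\delta\kappa$. The fast server has the remaining capacity, so $\mu_{\sF}\ge1-n\kappa$.

Given an ordering $\eta$, we assign a weight $w_i$ to each block server. Let $\chi_i=1$ if $i$ precedes $\sO$, and $\chi_i=0$ otherwise. The \emph{leader} of a clock is its member that comes first in $\eta$. If the leader has index $j$, the \emph{clock weights} of the members $j$, $j+1$, $j+2$ are $1$, $1+1/G$, $0$, respectively.

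We always set $w_{\sO}=0$ and give the outer clock its clock weights. The weights of the processor depend on the outer leader.
\begin{enumerate}
\item \textbf{Reset} ($\sA_0$ leads). Every processor server has $w_i=K(1-2\chi_i)$.
\item \textbf{Seed} ($\sA_1$ leads). The weights are as in the reset, except for the inner clock. We set $w_{\sC_0}=w_{\sC_1}=0$. We set $w_{\sC_2}=-1$ if $\sC_2$ is the inner leader, and $w_{\sC_2}=1$ otherwise.
\item \textbf{Run} ($\sA_2$ leads). The inner clock has its clock weights, and $w_{\sS}=-\chi_{\sS}$. If $\sC_j$ is the inner leader, then bank $j$ is read, bank $j+1$ is written, and bank $j+2$ is erased:
\begin{align*}
w_{\sR_{j,1}}&=0,\qquad w_{\sR_{j,i}}=-\chi_{\sR_{j,i}}\quad(i\ge2),\\
w_{\sR_{j+1,i}}&=G\sum_{l=1}^dW_{il}\,\chi_{\sR_{j,l}}+b^0_i+\theta b^1_i+4\chi_{\sS}\,b^2_i,\\
w_{\sR_{j+2,i}}&=1-2\chi_{\sR_{j+2,i}} .
\end{align*}
\end{enumerate}
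All weights lie in $[-K,K]$.

\begin{definition}[The Policy $\pi_\theta$]
An ordering is \emph{active} if $\sZ$ precedes every block server, and \emph{inactive} otherwise. An active ordering is \emph{boosted} if $\sA_2$ is the outer leader and $\chi_{\sR_{j,1}}=1$, where $\sC_j$ is the inner leader.
\begin{enumerate}
\item Under an inactive ordering, every server but the last has probability $p_0$. The last server has the remaining probability.
\item Under an active ordering, block server $i$ has probability $\kappa(2K+w_i)$. The guard has probability $p_0+\kappa K^*$ if the ordering is boosted, and $p_0$ otherwise. The fast server has the remaining probability, which is at least $1/2$. \hfill$\square$
\end{enumerate}
\end{definition}

\subsection{Behavior of the Policy}\label{sec:behavior}
The following informal picture may help in reading the proofs. Under inactive orderings, $\pi_\theta$ is a small perturbation of JSQ. While the guard is on top, the outer clock cycles through reset, seed and run, and each cycle multiplies its scale $L$ by about $G^3$.

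The reset brings the processor level with the reference. The seed lets two inner-clock queues diffuse apart by about $\sqrt L$. During the run, the inner clock expands from this gap, and each of its phases performs one step of \eqref{eq:recursion} with $x=\rho_0/\rho$. Almost all of the run is spent on steps $r$ of order $\log L$. If the output $y_{r,1}$ is $1/2$ at these steps, the guard gains enough to stay on top for another cycle. If it is $-1/2$, the guard loses ground and the system eventually falls back to JSQ.

\begin{proposition}[Stability Determined by the Tests]\label{prop:main}
Let $\theta$ encode $(g_k)$, let Assumption~\ref{ass:laws} hold, and put $x:=\rho_0/\rho$. Under $\pi_\theta$, with any tie-breaking rule, the following statements hold.
\begin{enumerate}
\item[(a)] If $\rho<\rho_0$, or if $\rho\ge\rho_0$ and $g_k(x)=0$ for all large $k$, then the system is positive recurrent and $\E\|\Q\|_1^2<\infty$.
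\item[(b)] If $\rho\ge\rho_0$ and $g_k(x)=0$ for infinitely many $k$, then the system is recurrent.
\item[(c)] If $\rho\ge\delta$ and $g_k(x)=1$ for infinitely many $k$, then the system is not positive recurrent.
\item[(d)] If $\rho\ge\delta$ and $g_k(x)=1$ for all large $k$, then the system is transient.
\end{enumerate}
\end{proposition}
The proof is given in Appendix~\ref{app:main}.

\appendix

\section{Auxiliary Notation and Preliminary Estimates}\label{app:prelim}

\subsection{Auxiliary Notation}
In this appendix and in Appendix~\ref{app:main}, the policy is $\pi_\theta$, where $\theta$ encodes a sequence of tests. Unless stated otherwise, the constants $c,C>0$, the constants in $O(\cdot)$, and the meaning of ``$L$ large'' depend only on $\delta$, $A_{\max}$ and $S_{\max}$. In particular, they do not depend on $\rho$ or $\theta$.

A slot is active, inactive or boosted if its ordering $\eta(t)$ is. The weights $w_i(t)$ and the indicators $\chi_i(t)$ are defined from $\eta(t)$ in every slot, active or not. We put
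\[
v:=\rho\kappa,\qquad x:=\rho_0/\rho,\qquad X_i:=Q_i-Q_{\sO},\qquad \xi_i(t):=A(t)Z_i(t)-S_i(t).
\]
The increment of $Q_i$ is $\xi_i+U_i$, and $U_i(t)=0$ when $Q_i(t)\ge S_{\max}$. Given the past and $\eta(t)=\eta$, the mean of $\xi_i(t)$ is the \emph{drift} $m_i(\eta):=\rho p_i(\eta)-\mu_i$.

Every service rate is at least $2p_0$. Under an active ordering, $p_{\sF}\le1-(n-2)K\kappa\le\mu_{\sF}-\kappa$. Hence
\begin{equation}\label{eq:negative}
m_i(\eta)\le-p_0\quad\text{if $\eta$ is inactive and $i$ is not last, or if $\eta$ is active and $i=\sF$.}
\end{equation}
For $\q\in\mathbb R^n$, define
\begin{align*}
M(\q)&:=\max_iq_i, & R(\q)&:=\max_iq_i-\min_iq_i,\\
H(\q)&:=\max_{i\ne\sF}q_i-\min_iq_i, & \Gamma(\q)&:=\max_{i\ne\sF}q_i-\min_{i\ne\sF}q_i .
\end{align*}
Note that $\Gamma\le H\le R$.

We generate the destinations from i.i.d.\ uniform variables $V(t)$ on $[0,1]$. In active slots with outer leader $\sA_1$, we choose $\sC_0$ when $V(t)<2K\kappa$, and $\sC_1$ when $2K\kappa\le V(t)<4K\kappa$. In those slots, $\xi_{\sC_0}(t)-\xi_{\sC_1}(t)$ equals
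\[
\zeta(t):=A(t)\big(\mathbf 1_{\{V(t)<2K\kappa\}}-\mathbf 1_{\{2K\kappa\le V(t)<4K\kappa\}}\big)-S_{\sC_0}(t)+S_{\sC_1}(t).
\]
The variables $\zeta(t)$ are defined for all $t$. They are i.i.d., bounded and centered, and their variance is at least $\mathrm{Var}(S_{\sC_0}(t))\ge\mu_0(1-\mu_0)$.

For a large number $L$, put
\[
\omega:=\log L,\qquad \Delta(y):=\omega\sqrt y+\omega^3 .
\]
We often use that $C\Delta(y)\le cy+O(\omega^3)$ for any constants $c,C>0$. Let $\mathcal G_L$ be the event that, for all $0\le t\le t'\le L^2$, all orderings $\eta$ and all servers $i$,
\[
\Big|\sum_{t\le u<t',\ \eta(u)=\eta}\big(\xi_i(u)-m_i(\eta)\big)\Big|\le\omega\sqrt{N_\eta(t,t')},\qquad
\Big|\sum_{t\le u<t'}\zeta(u)\Big|\le\omega\sqrt{t'-t}.
\]
Here $N_\eta(t,t')$ is the number of terms in the first sum. Along the successive visits to $\eta$, those terms are bounded martingale differences. Azuma's inequality and a union bound over blocks of consecutive visits give
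\[
\Pp(\mathcal G_L^c)\le CL^4e^{-c\omega^2}=O(1/L)
\]
from every initial state. On $\mathcal G_L$, every bounded vector-valued function $h$ of the ordering satisfies
\begin{equation}\label{eq:noise}
\sum_{t\le u<t'}\big\langle h(\eta(u)),\,\xi(u)-m(\eta(u))\big\rangle=O\big(\omega\sqrt N\big),
\end{equation}
where $N$ is the number of slots $u\in[t,t')$ with $h(\eta(u))\ne0$.

An interval $[0,t]$ with $t\le L^2$ is \emph{$L$-regular} if at most $\omega^3$ of the slots $0,\dots,t-1$ are inactive.

\subsection{Preliminary Estimates}
The four lemmas below are pathwise statements for large $L$. The first shows that the guard cannot return to the top after many inactive slots, unless the slow queues have come close to the shortest queue.

\begin{lemma}\label{lem:latch}
On $\mathcal G_L$, suppose that slot $t\le L^2$ is active and that $H(\Q(u))\ge\omega^3$ for all $u\le t$. Then $[0,t]$ is $L$-regular.
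\end{lemma}
\begin{proof}
Let $Y$ be the longest block queue minus $Q_{\sZ}$. Then $Y\le0$ in active slots and $Y\ge0$ in inactive slots. Consider an inactive slot with $Y<\omega^3/2$, and let $i$ be the first block server in the ordering. The guard exceeds the shortest queue by at least $\omega^3/2$. Hence neither $\sZ$ nor $i$ is last, and $U_{\sZ}=0$. The increment of $Y$ is therefore at least $\xi_i-\xi_{\sZ}$, whose drift is at least $c:=\delta\kappa-\mu_0>0$. By \eqref{eq:noise}, if an interval has $N$ inactive slots, all of this kind, then these slots contribute at least
\begin{equation}\label{eq:latch}
cN-C\omega\sqrt N\ge-O(\omega^2)
\end{equation}
to the change of $Y$.

Suppose that $Y\ge\omega^3/2$ at some time before $t$. Since $Y(t)\le0$, the sequence $Y$ later falls from $\omega^3/2-O(1)$ to a nonpositive value through consecutive slots with $0<Y<\omega^3/2$. This contradicts \eqref{eq:latch}. So $Y<\omega^3/2$ on $[0,t]$.

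Finally, $Y^+$ cannot decrease in an active slot, and in an inactive slot its increment is at least that of $Y$. If $N$ slots in $[0,t)$ are inactive, then $0=Y(t)^+\ge cN-C\omega\sqrt N$. Thus $N=O(\omega^2)$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $\rho\ge\rho_0$. On $\mathcal G_L$, suppose that $[0,t_1]$ is $L$-regular. Then the block has $O(\omega^3)$ unused service on $[0,t_1)$. For every block server $i$ and $0\le t\le t'\le t_1$,
\begin{equation}\label{eq:block}
X_i(t')-X_i(t)=v\sum_{t\le u<t'}\Big(w_i(u)+\frac x4\mathbf 1_{\{i=\sS\}}\Big)+O\big(\Delta(t'-t)\big).
\end{equation}
Moreover, for $t\le t_1$,
\begin{equation}\label{eq:convex}
3\max_jQ_{\sA_j}(t)-\sum_jQ_{\sA_j}(t)\ge(1-1/G)\,vt-O(\Delta(t)).
\end{equation}
\end{lemma}
\begin{proof}
Since $v\ge2\mu_0$, each block server has drift at least $Kv-\mu_0\ge v$ in active slots. By \eqref{eq:noise}, $Q_i(t)\ge vt-O(\Delta(t))$, which exceeds $S_{\max}$ once $t\ge C\omega^3$. This bounds the unused service. Now \eqref{eq:block} follows from \eqref{eq:noise} and $\mu_{\sO}-\mu_{\sS}=\mu_0/2=vx/4$.

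The increment of $\max_jQ_{\sA_j}$ is at least that of the current outer leader. Three times the drift of the leader, minus the sum of the three drifts, equals $v(1-1/G)$ in every active slot. Applying \eqref{eq:noise} again gives \eqref{eq:convex}.
\end{proof}

\begin{lemma}\label{lem:track}
Let $Y$ be a sequence on $[t_0,t_1]$ with increments $O(1)$, and let $a\ge\mu_0/2$. Suppose that $Y(t')-Y(t)\le-a(t'-t)+O(\Delta(t'-t))$ whenever $Y>0$ on $[t,t')$. Then, for all $t\in[t_0,t_1]$,
\[
Y(t)\le\big(Y(t_0)-a(t-t_0)/2\big)^++O(\omega^3).
\]
\end{lemma}
\begin{proof}
If $Y>0$ on $[t_0,t)$, apply the hypothesis to $[t_0,t]$. Otherwise, let $u<t$ be the last time with $Y(u)\le0$, and apply it to $[u+1,t]$.
\end{proof}

\begin{lemma}\label{lem:clock}
In the setting of Lemma~\ref{lem:block}, suppose that one of the two clocks has its clock weights in all but $O(\omega^3)$ slots of $[t_0,t_1)$. Denote its queues by $Q_j$, $j\in\mathbb Z_3$. Suppose that, for some $j$,
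\[
D:=Q_j(t_0)-Q_{j+1}(t_0)\ge0,\qquad E:=Q_j(t_0)-Q_{j-1}(t_0)\ge-O(\omega^3).
\]
Let $\sigma:=\min\{t\ge t_0:Q_{j+1}(t)\ge Q_j(t)\}$ be the \emph{crossing time}, and let $\sigma':=\min\{\sigma,t_1\}$. Then $j$ is the leader in all but $O(\omega^3)$ slots of $[t_0,\sigma')$, and $v(\sigma'-t_0)\le GD+O(\Delta(D))$. If $\sigma\le t_1$, then $0\le Q_{j+1}(\sigma)-Q_j(\sigma)=O(1)$ and
\[
v(\sigma-t_0)=GD+O(\Delta(D)),\qquad Q_{j+1}(\sigma)-Q_{j+2}(\sigma)=GD+E+O(\Delta(D)).
\]
\end{lemma}
\begin{proof}
Before $\sigma$ the leader is $j$ or $j-1$. In either case, the clock weight of $j$ exceeds that of $j-1$ by at least $1/G$. By \eqref{eq:block}, $Q_j>Q_{j-1}$ on $[t_0+C\omega^3,\sigma')$, so $j$ leads there. Using \eqref{eq:block} once more, for $0\le u\le\sigma'-t_0$,
\[
(Q_j-Q_{j+1})(t_0+u)=D-\frac{vu}G+O(\Delta(u)),\qquad (Q_j-Q_{j-1})(t_0+u)=E+vu+O(\Delta(u)).
\]
The first difference is positive before $\sigma$ and is $O(1)$ at $\sigma$. Hence $u=O(D+\omega^3)$ and $\Delta(u)=O(\Delta(D))$. All the claims follow, since $j+2=j-1$.
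\end{proof}

\section{Proof of Lemma~\ref{lem:recursion}}\label{app:recursion}

\noindent\textbf{Step 1.} We evaluate tests with finitely many operations.

Take three cells $u_1,u_2,u_3\in[0,1]$, initially zero, and the operations
\begin{gather*}
u_1\leftarrow x,\qquad u_1\leftarrow\clip(2u_1),\qquad u_1\leftarrow\clip(2u_1-1),\\
u_2\leftarrow0,\qquad u_2\leftarrow1,\qquad u_2\leftarrow\clip(u_2\pm u_1),\qquad u_3\leftarrow u_2 .
\end{gather*}
We have $\clip(2\clip(y)-i)=\clip(2y-i)$ for $i\in\{0,1\}$. So the first three operations can place $\clip(2^jx-l)$ in $u_1$, for any integers $j\ge0$ and $0\le l<2^j$. A test with mesh $2^{-j}$ satisfies
\[
g(x)=g(0)+\sum_{l=0}^{2^j-1}\big[g((l+1)2^{-j})-g(l2^{-j})\big]\clip(2^jx-l).
\]
The coefficients lie in $\{0,\pm1\}$. The partial sums are the values $g(\min\{x,l2^{-j}\})$, which lie in $[0,1]$. Thus a finite list of operations, computable from $g$, places $g(x)$ in $u_2$ without changing $u_3$. The \emph{output} operation $u_3\leftarrow u_2$ then copies it to $u_3$.

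\medskip\noindent\textbf{Step 2.} We issue these operations from one fixed machine.

We use a machine with finitely many states, finitely many counters, and an infinite one-way binary input. A \emph{case} consists of the state, the set of counters that are zero, and the current input bit. In one step, depending on the case, the machine changes state and changes each counter by at most one, keeping it nonnegative. It may also advance the input and execute one operation from Step~1. Such machines can carry out any algorithm \cite{Minsky}. They can also count their own steps: one of two extra counters is incremented at every step, and the two exchange roles whenever the count is to be read.

Fix a machine that acts as follows. If the first input bit is $0$, it reads self-delimiting descriptions of $g_1,g_2,\dots$ from the rest of the input. If the input is $1\,1^e\,000\cdots$, it obtains the descriptions by running program number $e$. For each $k$ in turn, it evaluates and outputs $g_k(x)$. If this output occurs at step $a_k$, it makes at least $2^{a_k^3}$ further steps before the next output. The numbers $a_k$ do not depend on $x$.

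\medskip\noindent\textbf{Step 3.} We write one step of the machine as a piecewise linear map.

Represent a configuration by a vector with entries in $[0,1]$. The entries are the constant $1$, the indicators of the states, the number $2^{-c}$ for each counter with value $c$, the numbers $x,u_1,u_2,u_3$, and
\[
\vartheta:=\sum_{i\ge1}(2\beta_i+1)4^{-i},
\]
where $\beta_1\beta_2\cdots$ is the unread input. Let $\theta$ be the initial value of $\vartheta$. It is rational when the input is eventually constant.

The indicator that a counter is zero is $\clip(2\cdot2^{-c}-1)$. The current bit is $\beta_1=\clip(4\vartheta-2)$, and advancing the input replaces $\vartheta$ by $4\vartheta-2\beta_1-1$. The indicator of each case is a minimum of state indicators, of such quantities, and of their complements. Within a case, each new entry is the $\clip$ of a rational affine function of the old entries. Hence each new entry equals
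\[
\sum_{\text{cases}}\min\{\text{indicator of the case},\ \text{clipped value in that case}\}.
\]

Now replace every constant by a multiple of the constant entry, and use $\min\{a,b\}=a-(a-b)^+$ and $a=a^+-(-a)^+$. One step then takes the form
\[
z\mapsto W_\ell\big(W_{\ell-1}(\cdots(W_1z)^+\cdots)^+\big)^+
\]
with fixed rational matrices $W_1,\dots,W_\ell$. We add to each intermediate layer a coordinate that carries $u_3$ unchanged.

\medskip\noindent\textbf{Step 4.} We pass to a single recursion.

The vector $y_r$ consists of its first coordinate, a scalar $h_r$, a vector $s_r\in\mathbb R^3$, and layers $y_r^{(1)},\dots,y_r^{(\ell)}$. Let $J$ be the rational matrix that maps $(1,\theta,x)$ to the initial configuration. Define
\begin{gather*}
h_{r+1}=1,\qquad s_{r+1}=(1,\theta,x)-h_r^+(1,1,1),\\
y^{(1)}_{r+1}=W_1\big[(y^{(\ell)}_r)^++Js_r^+\big],\qquad y^{(l)}_{r+1}=W_l(y_r^{(l-1)})^+\quad(2\le l\le\ell).
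\end{gather*}
Let $y_{r+1,1}$ be the sum over all layers of the positive parts of their $u_3$ coordinates at time $r$, minus $1/2$. This has the form \eqref{eq:recursion}, and no coordinate depends on $y_{r,1}$.

Starting from $y_0=0$, the vector $s_r^+$ equals $(1,\theta,x)$ at $r=1$ and vanishes at all other times. So at most one layer is nonzero at any time. For $a\ge1$, the last layer holds the configuration after $a$ steps at time $a\ell+1$. All coordinates are bounded by an absolute constant. The lemma follows with $r_k:=a_k\ell+2$. \qed

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}
For $\rho\ge\rho_0$, let $y_r$ be the sequence \eqref{eq:recursion} with $x=\rho_0/\rho$. Put $c_0:=0.3/\log(2G)$. We call a scale $L$ \emph{loud} if $\rho\ge\rho_0$ and $y_{r,1}=1/2$ for all integers $r\in[c_0\log L,\log L]$. We call it \emph{quiet} if $\rho<\rho_0$, or if $y_{r,1}=-1/2$ for all these $r$.

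\medskip\noindent\textbf{Step 1.} We analyze one cycle of the outer clock.

A state is \emph{ready at scale $L$} if
\[
Q_{\sA_0}-Q_{\sA_1}=L,\qquad |Q_{\sA_0}-Q_{\sA_2}|\le\log L,\qquad |X_i|\le2KL\ \text{ for every processor server } i .
\]
Define stopping times by $\sigma_0:=0$ and $\sigma_{j+1}:=\min\{t\ge\sigma_j:Q_{\sA_{j+1}}(t)\ge Q_{\sA_j}(t)\}$ for $j=0,1,2$. We call $[0,\sigma_3)$ a \emph{cycle}. Let $N(t)$ be the number of boosted slots before $t$.

\begin{lemma}\label{lem:cycle}
Let $\rho\ge\rho_0$, let $\Q(0)$ be ready at a large scale $L$, and put $\bar t:=\lceil2G^3L/v\rceil$. There is an event of probability $1-O(L^{-0.1})$, contained in $\mathcal G_L$, on which the following holds. If $[0,\bar t]$ is $L$-regular, then $L\le\sigma_3\le\bar t$, and $\Q(\sigma_3)$ is ready at a scale $G^3L+O(\omega\sqrt L)$. If, in addition, $L$ is quiet, then $N(\sigma_3)=O(L^{0.9})$. If instead $L$ is loud, then $vN(\sigma_3)=G^3L+O(L^{0.9})$.
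\end{lemma}
The proof is given in Appendix~\ref{app:cycle}.

\medskip\noindent\textbf{Step 2.} We show that a range of loud scales produces a long excursion, and prove (c) and (d).

\begin{lemma}\label{lem:growth}
Let $\rho\ge\delta$, and suppose that $y_{r,1}=1/2$ for $r'\le r<r''$. Start from the empty state. With probability at least $\exp(-Ce^{r'/c_0})$, some queue reaches length $e^{r''}$ before time $\tau$. If $r''=\infty$, the same lower bound holds for the probability that $\tau=\infty$.
\end{lemma}
The proof is given in Appendix~\ref{app:growth}.

Part (d) is the case $r''=\infty$. For (c), take $k$ with $g_k(x)=1$. A queue loses at most $S_{\max}$ jobs per slot, so
\[
\E_{\mathbf 0}\tau\ge S_{\max}^{-1}\exp\big(r_{k+1}-Ce^{r_k/c_0}\big).
\]
Since $r_{k+1}\ge2^{r_k^2}$ for large $k$, the right-hand side tends to infinity along such $k$. This proves (c).

\medskip\noindent\textbf{Step 3.} We show that the queues contract at quiet scales, from every state.

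\begin{lemma}\label{lem:life}
There is a constant $K_0$ with the following property. Let $L$ be large, let $\Gamma(\Q(0))\le L$, and suppose that every scale in $[L,L^{3/2}]$ is quiet. Then, with probability $1-O(L^{-0.1})$, there is no active slot $t\in[K_0L,L^2]$ such that $H(\Q(u))\ge\omega^3$ for all $u\le t$.
\end{lemma}
The proof is given in Appendix~\ref{app:life}.

\begin{lemma}\label{lem:drift}
Let $\Psi=M$, or let $\Psi=R$ and $\rho\ge1-p_0$. There are constants $t_*$ and $L_0$ such that
\begin{equation}\label{eq:drift}
\E_{\q}\,\Psi\big(\Q(\lceil t_*L\rceil)\big)^3\le\tfrac12L^3
\end{equation}
whenever $L:=\Psi(\q)\ge L_0$ and every scale in $[\sqrt L,L^2]$ is quiet. For $\Psi=M$, these constants may depend on the system. For $\Psi=R$, they depend only on $\delta$, $A_{\max}$ and $S_{\max}$.
\end{lemma}
The proof is given in Appendix~\ref{app:drift}.

\medskip\noindent\textbf{Step 4.} We prove (a).

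Suppose that \eqref{eq:drift} holds whenever $\Psi(\q)\ge L_1$, for some $L_1\ge1$. Write $\Psi_t:=\Psi(\Q(t))$. Put $s_0:=0$, and let $s_{k+1}-s_k$ be $\lceil t_*\Psi_{s_k}\rceil$ if $\Psi_{s_k}\ge L_1$, and $1$ otherwise. The increments of $\Psi_t$ are bounded, so in the first case $\sum_{s_k\le t<s_{k+1}}\Psi_t^2$ is at most a constant times $\Psi_{s_k}^3$. Hence, in both cases,
\[
\E\Big[\Psi_{s_{k+1}}^3-\Psi_{s_k}^3+c'\sum_{s_k\le t<s_{k+1}}\Psi_t^2\ \Big|\ \Q(s_k)\Big]\le C',
\]
where $c',C'>0$ depend only on $t_*$, $L_1$, $A_{\max}$ and $S_{\max}$. Summing over $k<m$ and using $s_m\ge m$, we obtain
\begin{equation}\label{eq:moment}
\frac1m\sum_{t<m}\E_{\mathbf 0}\Psi_t^2\le C'/c'\qquad\text{for all } m\ge1 .
\end{equation}

Under the hypothesis of (a), all large scales are quiet, so \eqref{eq:moment} holds with $\Psi=M$. The time-averaged laws of $\Q(t)$ are therefore tight. Any limit point is a stationary law with a finite second moment. It charges the empty state, because that state is accessible from everywhere. This proves (a).

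\medskip\noindent\textbf{Step 5.} We prove (b). In this step, constants may depend on the system.

Take a large $k$ with $g_k(x)=0$, and put $L_-:=e^{2r_k/c_0}$ and $L_+:=e^{r_{k+1}/2}$. If $L_-\le L<L_+$, every scale in $[\sqrt L,L^2]$ is quiet, so \eqref{eq:drift} holds with $\Psi=M$.

From a state with $M<L_-$, perform the following trial. First wait $\lceil L_-\rceil$ slots. By \eqref{eq:atoms}, the system is then empty with probability at least $e^{-CL_-}$, and in any case $M\le CL_-$. Next, advance by steps of $\lceil t_*M\rceil$ slots as long as $L_-\le M<L_+$. By \eqref{eq:drift}, this ends almost surely, and $M^3$ is a supermartingale along these steps. So the trial ends with $M\ge L_+$ with probability at most $(CL_-/L_+)^3$. If it ends with $M<L_-$, start a new trial.

Begin from the empty state. If $\tau=\infty$, then almost surely some trial ends with $M\ge L_+$ before any trial finds the system empty. Therefore
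\[
\Pp_{\mathbf 0}(\tau=\infty)\le e^{CL_-}(CL_-/L_+)^3 .
\]
Since $r_{k+1}\ge2^{r_k^2}$, the right-hand side tends to zero along such $k$. This proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:cycle}}\label{app:cycle}
Let $\Xi$ be the sum of $\zeta(u)$ over the deterministic range $GL/v\le u<(G+G^2)L/v$. By the Berry--Esseen theorem, $\Pp(|\Xi|<2L^{0.4})=O(L^{-0.1})$. We work on $\mathcal G_L\cap\{|\Xi|\ge2L^{0.4}\}$ and assume that $[0,\bar t]$ is $L$-regular.

\medskip\noindent\textbf{Step 1.} We locate the three parts of the cycle.

Apply Lemma~\ref{lem:clock} three times to the outer clock. Since $G+G^2+G^3<2G^3$, we get $\sigma_3\le\bar t$ and
\begin{equation}\label{eq:outer}
v(\sigma_{j+1}-\sigma_j)=G^{j+1}L+O(\omega\sqrt L),\qquad j=0,1,2 .
\end{equation}
The outer leader is $\sA_j$ in all but $O(\omega^3)$ slots of $[\sigma_j,\sigma_{j+1})$. The exceptional slots are absorbed by the error term in \eqref{eq:block}. At time $\sigma_3$, we have $Q_{\sA_0}-Q_{\sA_2}=O(1)$ and
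\[
L':=Q_{\sA_0}-Q_{\sA_1}=G^3L+O(\omega\sqrt L).
\]

\medskip\noindent\textbf{Step 2.} We analyze the reset.

For each processor server $i$, Lemma~\ref{lem:track} applies on $[0,\sigma_1]$ to $X_i$ and to $-X_i$, with $a=(K-\frac14)v$. By \eqref{eq:outer}, $a\sigma_1/2>2KL$. Hence $X_i(\sigma_1)=O(\omega^3)$.

\medskip\noindent\textbf{Step 3.} We analyze the seed.

By the same lemma, the registers and the sensor still satisfy $X_i=O(\omega^3)$ at time $\sigma_2$.

On $[\sigma_1,\sigma_2]$, Lemma~\ref{lem:track} also applies, with $a=v$, to $Q_{\sC_0}-Q_{\sC_2}$ and to $Q_{\sC_1}-Q_{\sC_2}$. It applies to $Q_{\sC_2}-\max\{Q_{\sC_0},Q_{\sC_1}\}$ as well. Indeed, the change of this sequence over $[t,t']$ is at most that of $Q_{\sC_2}-Q_{\sC_l}$, where $l$ attains the maximum at time $t$. Therefore
\[
Q_{\sC_2}(\sigma_2)=\max\{Q_{\sC_0}(\sigma_2),Q_{\sC_1}(\sigma_2)\}+O(\omega^3).
\]
Next, by \eqref{eq:outer} and the bound on sums of $\zeta$ in $\mathcal G_L$,
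\[
(Q_{\sC_0}-Q_{\sC_1})(\sigma_2)=\sum_{\sigma_1\le u<\sigma_2}\zeta(u)+O(\omega^3)=\Xi+O(\omega^{3/2}L^{1/4}),
\]
and $|\Xi|=O(\omega\sqrt L)$. Put $j_0:=0$ if $\Xi>0$, and $j_0:=2$ if $\Xi<0$. In both cases, at time $\sigma_2$,
\[
D_0:=Q_{\sC_{j_0}}-Q_{\sC_{j_0+1}}\in[L^{0.4},L^{0.6}],\qquad Q_{\sC_{j_0}}-Q_{\sC_{j_0-1}}=O(\omega^3).
\]

The servers $\sC_0$ and $\sC_1$ have weight zero in the seed. So \eqref{eq:block} and the preceding bounds give $X_i(\sigma_2)=O(\omega\sqrt L)$ for every processor server. By \eqref{eq:block} and \eqref{eq:outer},
\[
|X_i(\sigma_3)|\le(K+\tfrac14)G^3L+O(\omega\sqrt L)\le2KL' .
\]
Thus $\Q(\sigma_3)$ is ready at scale $L'$. It remains to count the boosted slots.

\medskip\noindent\textbf{Step 4.} We analyze the inner clock and the sensor during the run.

Put $t_0:=\sigma_2$ and $j_r:=j_0+r$. Let $t_{r+1}$ be the first time $t\ge t_r$ with $Q_{\sC_{j_r+1}}(t)\ge Q_{\sC_{j_r}}(t)$, and put $D_r:=(Q_{\sC_{j_r}}-Q_{\sC_{j_r+1}})(t_r)$. We consider only indices with $t_r\le\sigma_3$. We call $[t_r,\min\{t_{r+1},\sigma_3\})$ \emph{phase $r$}, and say that it is complete if $t_{r+1}\le\sigma_3$.

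By Lemma~\ref{lem:clock} and induction, phase $r$ has length $O(D_r)$, and $\sC_{j_r}$ leads in all but $O(\omega^3)$ of its slots. If the phase is complete, then
\begin{equation}\label{eq:inner}
v(t_{r+1}-t_r)=GD_r+O(\Delta_r),\qquad D_{r+1}=GD_r+O(\Delta_r),
\end{equation}
where $\Delta_r:=\Delta(D_r)=O(\omega L^{-0.2}D_r)$. Consequently,
\begin{equation}\label{eq:geometric}
(G/2)^rD_0\le D_r\le(2G)^rD_0 .
\end{equation}
All differences within the processor are $O(L)$ during the cycle. So $D_r=O(L)$ and $(G/2)^r\le L$. By the choice of $G$,
\begin{equation}\label{eq:steps}
r\le\log L,\qquad \Lambda^r\le L^{0.1}.
\end{equation}

On $[\sigma_2,\sigma_3]$, Lemma~\ref{lem:track} applies to $X_{\sS}$ with $a=3v/4$, and to $-X_{\sS}$ with $a=vx/4=\mu_0/2$. So $X_{\sS}=O(\omega^3)$ throughout the run. For a complete phase, \eqref{eq:block} and \eqref{eq:inner} then give
\begin{equation}\label{eq:sensor}
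4v\sum_{t_r\le u<t_{r+1}}\chi_{\sS}(u)=xGD_r+O(\Delta_r).
\end{equation}
This is how the load enters the computation.

\medskip\noindent\textbf{Step 5.} We show that the banks follow the recursion.

Let $Y_r:=(X_{\sR_{j_r,i}}(t_r))_{i\in[d]}$. Put $\alpha_r:=C_1(\Lambda^{r+1}-1)\,\omega L^{-0.2}$, where $C_1$ is a large constant. By \eqref{eq:steps}, $\alpha_r=O(\omega L^{-0.1})$ uniformly in $r$. We prove by induction that, at time $t_r$:
\begin{enumerate}
\item[(i)] $\|Y_r/D_r-y_r\|_\infty\le\alpha_r$;
\item[(ii)] every register in bank $j_r+1$ has $X=O(\omega^3)$;
\item[(iii)] every register in bank $j_r+2$ has $|X|\le D_r$.
\end{enumerate}
For $r=0$ this follows from Step~3, since $y_0=0$. Assume it for $r$, and let phase $r$ be complete. By (i), $\|Y_r\|_\infty\le(B+1)D_r\le GD_r/4$.

\emph{Erasing.} Apply Lemma~\ref{lem:track}, with $a=v$, to $\pm X$ for each register in bank $j_r+2$. By (iii) and \eqref{eq:inner}, these registers have $X=O(\omega^3)$ at time $t_{r+1}$, with a constant that does not depend on $r$. This is (ii) for $r+1$.

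\emph{Reading.} Fix $i\ge2$, and let $n_i(t)$ count the slots in $[t_r,t)$ with $\chi_{\sR_{j_r,i}}=1$. By \eqref{eq:block},
\begin{equation}\label{eq:read}
X_{\sR_{j_r,i}}(t)=Y_{r,i}-v\,n_i(t)+O(\Delta_r),\qquad t_r\le t\le t_{r+1}.
\end{equation}
The left-hand side is nonnegative in the last counted slot, if there is one. Hence $v\,n_i(t_{r+1})\le Y_{r,i}^++O(\Delta_r)$. This is less than $v(t_{r+1}-t_r)$, so some slot is not counted. In that slot the left-hand side of \eqref{eq:read} is nonpositive, which gives $v\,n_i(t_{r+1})\ge Y_{r,i}-O(\Delta_r)$. Since $n_i\ge0$, we conclude that
\begin{equation}\label{eq:relu}
v\,n_i(t_{r+1})=Y_{r,i}^++O(\Delta_r).
\end{equation}
Register $1$ of this bank has weight zero, so its value of $X$ changes by $O(\Delta_r)$. Together with \eqref{eq:read}, this shows that every register in bank $j_r$ ends the phase with $|X|\le GD_r/4+O(\Delta_r)\le D_{r+1}$. This is (iii) for $r+1$.

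\emph{Writing.} Apply \eqref{eq:block} to bank $j_r+1$. Use (ii), \eqref{eq:inner}, \eqref{eq:sensor} and \eqref{eq:relu}, and recall that the first column of $W$ is zero. We obtain
\[
Y_{r+1}=GWY_r^++GD_r(b^0+\theta b^1+xb^2)+O(\Delta_r).
\]
The right-hand side is $O(D_r)$, and $D_{r+1}=GD_r+O(\Delta_r)$. Hence
\[
Y_{r+1}/D_{r+1}=W(Y_r/D_r)^++b^0+\theta b^1+xb^2+O(\omega L^{-0.2}).
\]
The constant in the last term depends on neither $r$ nor $C_1$, and we take $C_1$ larger than it. Comparing with \eqref{eq:recursion}, and using $\Lambda\ge2$,
\[
\|Y_{r+1}/D_{r+1}-y_{r+1}\|_\infty\le\Lambda\alpha_r+C_1\omega L^{-0.2}\le\alpha_{r+1}.
\]
This completes the induction.

\medskip\noindent\textbf{Step 6.} We count the boosted slots.

Only $O(\omega^3)$ slots before $\sigma_2$ are boosted. By \eqref{eq:inner}, the phases with $D_r\le L^{0.9}$ occupy $O(L^{0.9})$ slots in total. Every other phase has $r\in[c_0\log L,\log L]$, by \eqref{eq:geometric}, \eqref{eq:steps} and $D_0\le L^{0.6}$.

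Throughout phase $r$, complete or not, (i) and \eqref{eq:block} give
\[
X_{\sR_{j_r,1}}=D_r\big(y_{r,1}+O(\omega L^{-0.1})\big).
\]
So all but $O(\omega^3)$ slots of the phase are boosted if $y_{r,1}=1/2$, and only $O(\omega^3)$ are boosted if $y_{r,1}=-1/2$. Summing over the $O(\omega)$ phases and using \eqref{eq:outer} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:growth}}\label{app:growth}
Call a state \emph{armed at scale $L$} if it is ready at scale $L$ and $Q_{\sZ}-Q_i\ge9KG^3L$ for every block server $i$.

\medskip\noindent\textbf{Step 1.} We show that a loud cycle reproduces an armed state.

Start from a state armed at a large loud scale $L$, and work on the event of Lemma~\ref{lem:cycle}. Since $\rho\ge\delta$, we have $\mu_{\sZ}\le v$. In an active slot, the drift of $Q_{\sZ}-Q_i$ is therefore at least $-4Kv$, and a boost adds $K^*v$. If $t\le\bar t$ and all slots before $t$ are active, then \eqref{eq:noise} and Lemma~\ref{lem:block} give
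\[
(Q_{\sZ}-Q_i)(t)\ge9KG^3L-4Kvt+K^*vN(t)-O(\omega\sqrt L)\ge\tfrac12KG^3L+K^*vN(t).
\]
So slot $t$ is active too. By induction, all slots up to $\bar t$ are active, and the system is not empty during this time. Lemma~\ref{lem:cycle} now shows that $\Q(\sigma_3)$ is ready at a scale $L'=G^3L+o(L)$. Moreover,
\[
(Q_{\sZ}-Q_i)(\sigma_3)\ge K^*G^3L-o(L)\ge9KG^3L' .
\]
Thus $\Q(\sigma_3)$ is armed at scale $L'\ge2L$.

\medskip\noindent\textbf{Step 2.} We iterate.

Every scale in $[e^{r'/c_0},e^{r''})$ is loud. Start from a state armed at scale $L\ge\max\{L_2,e^{r'/c_0}\}$, where $L_2$ is a large constant. Repeat Step~1, using the strong Markov property, until the scale is at least $e^{r''}$. If $r''=\infty$, repeat it forever. The total failure probability is at most $\sum_{k\ge0}C(2^kL)^{-0.1}\le1/2$.

\medskip\noindent\textbf{Step 3.} We reach an armed state from the empty state.

Some $a\ge1$ has $\Pp(A(t)=a)\ge\delta/A_{\max}^2$. Every dispatching probability is at least $p_0$. By \eqref{eq:atoms}, in each slot there is probability at least $c$ that a prescribed queue gains $a$ jobs and no service occurs. Let $L$ be the least multiple of $a$ allowed in Step~2. The state with
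\[
Q_{\sA_0}=Q_{\sA_2}=L,\qquad Q_{\sZ}=(9KG^3+1)L,
\]
and all other queues empty is armed at scale $L$. It can be reached in $O(L)$ such slots, without a return to the empty state. This has probability at least $e^{-CL}$, and $L=O(e^{r'/c_0})$. \qed

\subsection{Proof of Lemma~\ref{lem:life}}\label{app:life}
Work on $\mathcal G_L$, and suppose that a slot $t$ as in the statement exists. By Lemma~\ref{lem:latch}, $[0,t]$ is $L$-regular.

\medskip\noindent\textbf{Step 1.} We reduce the lemma to a bound on the number of boosts.

In active slots of $[0,t]$ we have $Q_{\sZ}\ge H\ge S_{\max}$, so the guard has only $O(\omega^3)$ unused service on $[0,t)$. In an active slot without a boost, the drift of $Q_{\sZ}-Q_{\sO}$ is at most $p_0-\delta\kappa+\mu_0\le-3\delta\kappa/4$. Hence, for $u\le t$,
\begin{equation}\label{eq:guard}
(Q_{\sZ}-Q_{\sO})(u)\le L-\tfrac34\delta\kappa u+K^*vN(u)+O(\Delta(u)).
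\end{equation}
We claim that there is a constant $C_2$ with the following property. For every constant $C_3$, if $K_0\ge C_3$ is large enough, then outside an event of probability $O(L^{-0.1})$,
\begin{equation}\label{eq:boosts}
K^*vN(u)\le\tfrac12\delta\kappa u+C_2L\qquad\text{for all } u\le C_3L .
\end{equation}
Given the claim, take $C_3:=1+4(C_2+2)/(\delta\kappa)$. Then \eqref{eq:guard} gives $Q_{\sZ}<Q_{\sO}$ throughout $[(C_3-1)L,C_3L]$. All these slots are inactive, which contradicts regularity.

If $\rho<\rho_0$, then $K^*v\le\delta\kappa/2$ and the claim is immediate. From now on, let $\rho\ge\rho_0$.

\medskip\noindent\textbf{Step 2.} We show that the state becomes ready.

At time $t_0:=\lceil4L/v\rceil$, let $\sA_j$ be the outer leader, and define $D,E\ge0$ as in Lemma~\ref{lem:clock}. Both are $O(L)$, and $D+E\ge3L$ by \eqref{eq:convex}. Apply Lemma~\ref{lem:clock} one, two or three times, until a crossing time $\sigma$ at which $\sA_0$ catches up with $\sA_2$. Each new gap is at least $2L$, and $t_0\le\sigma\le C_4L$ for a constant $C_4$. Here we require $K_0>C_4$.

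At time $\sigma$, the left-hand side of \eqref{eq:convex} equals $L'+O(1)$, where $L':=Q_{\sA_0}-Q_{\sA_1}$. Therefore $L'\ge\frac78v\sigma\ge L$. By \eqref{eq:block}, every processor server satisfies
\[
|X_i(\sigma)|\le L+(K+\tfrac14)v\sigma+o(L)\le(K+1)v\sigma\le2KL' .
\]
So $\Q(\sigma)$ is ready at scale $L'$.

\medskip\noindent\textbf{Step 3.} We apply Lemma~\ref{lem:cycle} to the cycles that follow.

Let $s_0$ be the first time at which the state is ready at some scale at least $L$. By Step~2, $s_0\le C_4L$. Let $s_{k+1}$ be the end of the cycle that starts at $s_k$. These are stopping times. Use the strong Markov property at each $s_k$ with $k\le C_3$ at which the state is ready at a scale at least $L$. Outside an event of probability $O(L^{-0.1})$, the event of Lemma~\ref{lem:cycle} occurs for all the corresponding cycles.

If $s_k\le C_3L$, the scale of that cycle is $O(L)$, because the queue increments are bounded. For $K_0$ large, the interval required by Lemma~\ref{lem:cycle} therefore lies in $[0,K_0L]$. It has at most $\log^3L$ inactive slots, so it is regular for the scale of the cycle. That scale lies in $[L,L^{3/2}]$ and is quiet.

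By induction, these cycles cover $[s_0,C_3L]$, each lasts at least $L$ slots, and each contains $O(L^{0.9})$ boosted slots. Thus $N(u)\le(C_4+1)L$ for $u\le C_3L$. This gives \eqref{eq:boosts} with $C_2:=K^*(C_4+1)$. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}
Put $a:=\min\{p_0,\epsilon/n\}$ if $\Psi=M$, and $a:=p_0$ if $\Psi=R$. Let
\[
t_*:=K_0+\big(1+(A_{\max}+S_{\max})K_0\big)/a .
\]
Take any sequence of initial states that satisfy the quietness hypothesis, with $L=\Psi(\Q(0))\to\infty$. If $\Psi=R$, we also let the laws, the tie-breaking rule and $\theta$ vary along the sequence. The ratio $\Psi(\Q(\lceil t_*L\rceil))/L$ is bounded, so it suffices to show that it tends to zero in probability.

\medskip\noindent\textbf{Step 1.} We pass to a fluid limit.

At each grid time $u_l:=\lfloor lL/\log L\rfloor\le t_*L$, apply Lemma~\ref{lem:life} to the restarted process, with the scale
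\[
L^{(l)}:=\Gamma(\Q(u_l))+L/\log L .
\]
This scale lies between $L/\log L$ and a constant multiple of $L$. So the quietness hypothesis of that lemma holds, and its horizon $(L^{(l)})^2$ exceeds $t_*L$. The number of grid times is of order $\log L$. Hence, with probability tending to one, $\mathcal G_L$ holds and the conclusion of Lemma~\ref{lem:life} holds at every grid time.

Suppose that convergence in probability fails. Along a subsequence, we can then choose sample paths with all these properties on which $\Psi(\Q(\lceil t_*L\rceil))/L$ stays bounded away from zero. Put $b:=0$ if $\Psi=M$, and $b:=\min_iQ_i(0)$ if $\Psi=R$. By the Arzel\`a--Ascoli theorem, along a further subsequence,
\[
\big(Q_i(\lfloor Lt\rfloor)-b\big)/L\longrightarrow q_i(t)\qquad\text{uniformly on }[0,t_*],
\]
where $\q(\cdot)$ is Lipschitz and $\Gamma(\q(0))\le\Psi(\q(0))=1$. We obtain a contradiction by showing that $\Psi(\q(t_*))=0$.

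\medskip\noindent\textbf{Step 2.} We show that if $K_0<t<t_*$ and $q_i(t)>\min_jq_j(t)$, then $q_i$ decreases at rate at least $p_0$ near $t$.

In the slots corresponding to a small neighborhood of $t$, server $i$ is not last and has no unused service. If $H(\q(t))=0$, then $i=\sF$, and the claim follows from \eqref{eq:negative} and \eqref{eq:noise}.

Suppose that $H(\q(t))>0$. We find $s<t$ such that
\[
H(\q(\cdot))>0\ \text{ on }[s,t],\qquad s+K_0\Gamma(\q(s))<t .
\]
If $H(\q(\cdot))$ has no zero in $[0,t]$, take $s=0$. Otherwise take $s$ slightly larger than its last zero before $t$. This works because $\Gamma\le H$ also vanishes at that zero.

Choose grid times with $u_l/L\ge s$ and $u_l/L\to s$. Then $L^{(l)}/L\to\Gamma(\q(s))$. Also, for some $t'>t$, the quantity $H(\Q(\cdot))$ is at least a positive multiple of $L$ on $[u_l,Lt']$. By Lemma~\ref{lem:life}, all slots corresponding to a small neighborhood of $t$ are inactive for large $L$. The claim again follows from \eqref{eq:negative} and \eqref{eq:noise}.

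\medskip\noindent\textbf{Step 3.} We conclude.

Consider a time $t\in(K_0,t_*)$ with $\Psi(\q(t))>0$ at which the coordinates of $\q$, their maximum and their minimum are all differentiable. If the coordinates are not all equal, Step~2 shows that the maximum has derivative at most $-p_0$.

Let $\Psi=M$, and suppose that all coordinates are equal. They are positive, so there is no unused service near $t$, and their sum has derivative $-\epsilon$. The maximum is at least the average, with equality at $t$. So its derivative is $-\epsilon/n$.

Let $\Psi=R$. Then the coordinates are not all equal. Their sum has derivative at least $-p_0$, because $\epsilon\le p_0$ and unused service is nonnegative. Each nonminimal coordinate has derivative at most $-p_0$, and each minimal coordinate has the derivative of the minimum. So the minimum has a nonnegative derivative.

In both cases, $\frac d{dt}\Psi(\q(t))\le-a$ for almost every $t>K_0$ with $\Psi(\q(t))>0$. Since $\Psi(\q(K_0))\le1+(A_{\max}+S_{\max})K_0$, we get $\Psi(\q(t_*))=0$. \qed

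\section{Proof of Theorem~\ref{thm:necessary}}\label{app:necessary}
For each $N$, both $\E_{\mathbf 0}\min\{\tau,N\}$ and $\Pp_{\mathbf 0}(\tau\le N)$ are polynomials in the probabilities $\nu_\rho(\{a\})$. Hence they are continuous in $\rho$. With $I_m:=[1/m,1-1/m]$, we have
\begin{align}
\cP&=\bigcup_{m\ge2}\big\{\rho\in I_m:\ \E_{\mathbf 0}\min\{\tau,N\}\le m\ \text{ for all }N\big\},\label{eq:fsigma}\\
\cT&=\bigcup_{m\ge2}\big\{\rho\in I_m:\ \Pp_{\mathbf 0}(\tau\le N)\le1-1/m\ \text{ for all }N\big\}.\notag
\end{align}
Every set in these unions is compact, and $\cP$ and $\cT$ are disjoint by definition.

Theorem~1 of \cite{LZ} gives positive recurrence for
\[
\rho<h^*:=\min_\eta\min_{m\in[n]}\frac{\sum_{l\le m}\mu_{\eta(l)}}{\sum_{l\le m}f_{l,\eta}},
\]
where $f_{l,\eta}$ is the expected fraction of jobs sent to position $l$ under ordering $\eta$. Each denominator is at most one, so $h^*\ge\min_i\mu_i$. \qed

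\section{Proof of Theorem~\ref{thm:realization}}\label{app:realization}
The service rates and policies of Section~\ref{sec:policy} have the required form. Put $I:=[\rho_0,1]$, and write $g[\rho]:=g(\rho_0/\rho)$ for $\rho\in I$. We construct tests such that, for $\rho\in I$:
\begin{itemize}
\item if $\rho\in\cP$, then $g_k[\rho]=0$ for all large $k$;
\item if $\rho\in\cT$, then $g_k[\rho]=1$ for all large $k$;
\item otherwise, $g_k[\rho]$ takes each of the values $0$ and $1$ infinitely often.
\end{itemize}
All loads outside $\cP$ exceed $\delta$, and all loads below $\rho_0$ are in $\cP$. So Lemma~\ref{lem:recursion} and Proposition~\ref{prop:main} then give (a). They also give (b), provided that the tests are computable in the effective case.

Call a subset of $I$ \emph{simple} if it is a finite union of closed, possibly degenerate, intervals with rational endpoints. Given two disjoint simple sets, one can compute a test with $g[\cdot]=0$ on the first and $g[\cdot]=1$ on the second. Indeed, map both sets by $\rho\mapsto\rho_0/\rho$, and take a mesh smaller than a third of the distance between the images. Assign the value $1$ exactly to the grid points within one mesh of the second image.

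\medskip\noindent\textbf{Step 1.} We separate $\cP$ from $\cT$.

Write $\cP\cap I=\bigcup_mP_m$ and $\cT=\bigcup_mT_m$ as increasing unions of compact sets. List rational open intervals that exhaust $\mathbb R\setminus P_m$, and do the same for $\mathbb R\setminus T_m$. Since $P_m$ and $T_m$ are disjoint, some finite initial parts of the two lists together cover $I$. Removing each of these two parts from $I$ gives disjoint simple sets $P_m'\supset P_m$ and $T_m'\supset T_m$.

\medskip\noindent\textbf{Step 2.} We detect the loads outside $\cP\cup\cT$.

List rational open intervals that exhaust $O_m:=\mathbb R\setminus(P_m\cup T_m)$, and let $O_{m,j}$ be the union of the first $j$ of them. Put $E_{m,j}:=\varnothing$ for $j\le0$, and
\[
E_{m,j}:=\{\rho\in I:\ \mathrm{dist}(\rho,\mathbb R\setminus O_{m,j})\ge1/j\}\qquad(j\ge1).
\]
These sets are simple, and their union over $j$ is $O_m\cap I$. With interiors taken in $I$, we have $E_{m,j}\subset\mathrm{int}\,E_{m,j+1}$. Hence, for $j\ge1$, the simple sets
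\[
J_{m,j}:=E_{m,j}\setminus\mathrm{int}\,E_{m,j-1},\qquad J'_{m,j}:=E_{m,j-2}\cup\big(I\setminus\mathrm{int}\,E_{m,j+1}\big)
\]
are disjoint. A point of $I\cap O_m$ lies in $J_{m,j}$ for some $j$, and in $J'_{m,j}$ for all large $j$. A point of $I\setminus O_m$ lies in $J'_{m,j}$ for every $j$.

Enumerate all these pairs of sets as $(J_k,J'_k)$, $k\ge1$. A point of $I\cap(\cP\cup\cT)$ belongs to only finitely many $O_m$, so it lies in $J_k'$ for all large $k$. Every other point of $I$ belongs to every $O_m$, so it lies in $J_k$ for infinitely many $k$.

\medskip\noindent\textbf{Step 3.} We choose the tests.

Let $g_{2k-1}[\cdot]$ be $0$ on $P'_k\cap J_k'$ and $1$ on $T_k'\cup J_k$. Let $g_{2k}[\cdot]$ be $0$ on $P_k'\cup J_k$ and $1$ on $T'_k\cap J_k'$. In each case the two sets are simple and disjoint. The three required properties follow from Steps~1 and~2. If $\cP$ and $\cT$ are effectively $\Fs$, all the lists above can be produced by an algorithm, so the tests are computable. \qed

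\section{Proof of Theorem~\ref{thm:complexity}}\label{app:complexity}
We use two classical facts \cite{Rogers}. Deciding whether a program enumerates a finite set is $\Sigma^0_2$-complete. Deciding whether a primitive recursive tree of finite integer sequences has no infinite branch is $\Pi^1_1$-complete.

\medskip\noindent\textbf{Step 1.} We prove the upper bounds.

In the Bernoulli system, $\E_{\mathbf 0}\min\{\tau,N\}$ is a polynomial in $(\rho,\theta)$ with rational coefficients that can be computed from $N$. As in \eqref{eq:fsigma}, stability means that for some $m$ this polynomial is at most $m$ for every $N$. At $\rho=3/4$ this condition is $\Sigma^0_2$. Throughput optimality adds one universal quantifier over the real number $\rho$, so it is $\Pi^1_1$.

\medskip\noindent\textbf{Step 2.} We prove hardness in (a).

Given a program, let $g_k\equiv1$ if it enumerates a new element at step $k$, and $g_k\equiv0$ otherwise. Compute a rational $\theta$ that encodes these tests. By parts (a) and (c) of Proposition~\ref{prop:main}, $\pi_\theta$ is stable at load $3/4$ if and only if the enumerated set is finite.

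\medskip\noindent\textbf{Step 3.} We prove hardness in (b).

Assign computably to each finite integer sequence $s$ a nonempty rational open interval $I_s\subset(1/2,1)$. Do this so that the intervals of the one-term extensions of $s$ are pairwise disjoint and have their closures in $I_s$. Given a tree, let $O_m$ be the union of the intervals $I_s$ over its nodes of length $m$. These open sets decrease. By disjointness and compactness, their intersection is nonempty if and only if the tree has an infinite branch. The set
\[
\cP:=(0,1)\setminus\bigcap_mO_m=\bigcup_{m\ge2}\big([1/m,1-1/m]\setminus O_m\big)
\]
is effectively $\Fs$ and contains $(0,1/2]$. Theorem~\ref{thm:realization}(b), with $\cT=\varnothing$, computes a rational $\theta$ with stability region $\cP$. The policy $\pi_\theta$ is throughput optimal if and only if the tree has no infinite branch. \qed

\section{Proof of Theorem~\ref{thm:delay}}\label{app:delay}

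\noindent\textbf{Step 1.} We choose the tests.

Fix $k_0$ with $1-2/k_0\ge\delta$. For $k\ge k_0$, use Appendix~\ref{app:realization} to choose a test $h_k$ with $h_k[\cdot]=0$ on $[\rho_0,1-2/k]$ and $h_k[\cdot]=1$ on $[1-1/k,1]$. Form a sequence by listing $h_{k_0},h_{k_0+1},\dots$ in order, with $h_k$ repeated
\[
N_k:=k\,\lceil\Phi(k+1)+1\rceil
\]
times. Let $\theta$ encode this sequence. At every load in $[\rho_0,1)$, the tests are eventually zero. By Proposition~\ref{prop:main}(a), $\pi_\theta$ is throughput optimal and $\bar q:=\E\|\Q\|_1$ is finite.

\medskip\noindent\textbf{Step 2.} We bound $\bar q$ from below. Constants may now depend on $\theta$, but not on $\epsilon$.

Let $\epsilon$ be small, and put $k:=\lfloor1/\epsilon\rfloor$. The first $N_k$ tests all equal $1$ at the load $1-\epsilon$, so $y_{r,1}=1/2$ for $r_1\le r<N_k$. By Lemma~\ref{lem:growth}, an excursion from the empty state reaches size $e^{N_k}$ with probability at least $c$. The regenerative formula for the stationary law gives
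\[
\bar q=\Pp(\Q=\mathbf 0)\ \E_{\mathbf 0}\sum_{t<\tau}\|\Q(t)\|_1\ge c\,e^{N_k}\,\Pp(\Q=\mathbf 0).
\]
By Markov's inequality, $\Pp(\|\Q\|_1\le2\bar q)\ge1/2$. From such a state, \eqref{eq:atoms} shows that the system is empty $\lceil2\bar q\rceil$ slots later with probability at least $(c\epsilon)^{2\bar q+1}$. By stationarity,
\[
\Pp(\Q=\mathbf 0)\ge\tfrac12(c\epsilon)^{2\bar q+1}.
\]
Combining the two bounds and taking logarithms yields $N_k\le C(\bar q+1)\log(1/\epsilon)$. On the other hand, $N_k\ge k(\Phi(1/\epsilon)+1)$, and $k\ge C\log(1/\epsilon)$ for small $\epsilon$. Hence $\bar q\ge\Phi(1/\epsilon)$. \qed

\section{Proof of Theorem~\ref{thm:ht}}\label{app:ht}
Use the sequence of Appendix~\ref{app:delay} with $\Phi(y)=y^2$, but replace $h_k$ by the zero test if the Turing machine halts within $k$ steps. This sequence is computable, so we can compute a rational $\theta$ that encodes it. By Proposition~\ref{prop:main}(a), $\pi_\theta$ is throughput optimal and $\E\|\Q\|_1^2<\infty$ at every load.

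If the machine does not halt, Appendix~\ref{app:delay} gives $\E\|\Q\|_1\ge\epsilon^{-2}$ for small $\epsilon$. Suppose now that it halts.

\medskip\noindent\textbf{Step 1.} We prove state-space collapse.

All but finitely many tests are identically zero. So all scales above a threshold that does not depend on $\rho$ are quiet. For $\rho\ge1-p_0$, Lemma~\ref{lem:drift} and \eqref{eq:moment} apply with $\Psi=R$, with constants that do not depend on $\epsilon$. The time-averaged laws converge to the stationary law, so Fatou's lemma gives
\[
\E R(\Q)^2\le C\qquad\text{uniformly in }\epsilon\le p_0 .
\]

\medskip\noindent\textbf{Step 2.} We apply the drift identity of \cite{ES}.

Start the chain in steady state, and put
\[
\Sigma_t:=\|\Q(t)\|_1,\qquad \xi:=A(0)-\sum_iS_i(0),\qquad U:=\sum_iU_i(0).
\]
Then $\Sigma_1-U=\Sigma_0+\xi$, and $\xi$ is independent of $\Sigma_0$. Taking expectations gives $\E U=\epsilon$, and therefore $\E U^2\le nS_{\max}\epsilon$. Squaring and taking expectations gives
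\[
2\epsilon\,\E\Sigma_0=\mathrm{Var}(A(0))+\sum_i\mathrm{Var}(S_i(0))+\epsilon^2+2\E[\Sigma_1U]-\E U^2 .
\]
If $U>0$, then some queue is empty at time $1$, and so $\Sigma_1\le nR(\Q(1))$. By the Cauchy--Schwarz inequality and Step~1,
\[
0\le\E[\Sigma_1U]\le n\sqrt{\E R(\Q)^2\ \E U^2}=O(\sqrt\epsilon).
\]
This proves \eqref{eq:ht}. \qed

\end{document}
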